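# Size and Accuracy Trade-Offs in ℓ_p Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many columns of a matrix are needed to match its best rank-$k$ approximation, up to a constant factor, in the entrywise $\ell_p$ norm. For $p=2$ it is known that $2k$ columns suffice. We prove that for every other $p\in(1,\infty)$ the answer is $\exp(k^{\Theta(1)})$. More precisely, there is $c=c(p)>0$ such that $2^{k^c}$ columns can still lose a factor $k^{c/\log\log k}$, and any fixed polynomial number of columns can lose a power of $k$. The same bounds hold for arbitrary linear combinations of the columns, and hence for linear autoencoders of the same width. As a consequence, we strengthen Bourgain's superpolynomial lower bound on the uniform approximation function of $L_p$ to $2^{k^c}$.

## 1 Introduction

Large data matrices are often summarized by a few of their own columns. Depending on what the columns represent, this is feature selection or landmark selection. The number of columns determines the cost of later computations, so it is important to know how it trades off against accuracy. We consider this question for the entrywise $\ell_p$ loss [3, 4, 16]. This loss is used with $p<2$ to limit the influence of corrupted entries, and with $p>2$ to penalize large individual errors.

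For the squared loss, a little oversampling is enough: $2k$ columns match the best rank-$k$ error within a factor $\sqrt2$ [10]. For general $p$, a number of columns nearly linear in $k$ gives a factor of about $k^{|1/2-1/p|}$ [12, 17]. At the endpoints $p=1$ and $p=\infty$, polynomially many columns do essentially no better [16, 17]. These results leave the following question.

> For $1<p<\infty$ and $p\ne2$, how many columns are needed for a constant-factor approximation? In particular, are $\mathrm{poly}(k)$ columns enough?

There is reason to hope that they are. These norms are uniformly convex and smooth, and the usual lower bound from nearly orthogonal vectors disappears at a polynomial number of columns.

We show that the answer is negative for every such $p$, and that the required number of columns lies between $2^{k^c}$ and $5^k$. The lower bound needs no computational assumption. It also covers every method that reconstructs the matrix from linear combinations of its columns, however those combinations are chosen. To our knowledge, it is the first lower bound for $1<p<\infty$ that applies to all polynomial budgets.

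The proof constructs a matrix of polylogarithmic rank that is close to the identity in the norm of factorization through $\ell_p$. To do so, we view the identity as an equality test between polynomials over a finite field, and replace it with a test on their low-order Taylor coefficients at a random point. When the new test errs, a short linear sketch of the polynomials reveals many coordinates of that point. This makes the error small in the factorization norm as soon as $p\neq2$.

Section 2 defines the problem and Section 3 gives the construction. Section 4 derives the main result and compares it with earlier work. Section 5 describes the remaining gaps. Complete proofs are in Appendix A.

## 2 Background

**Notation.** Throughout, $1<p<\infty$, $p^*=p/(p-1)$ and $\theta=|1/2-1/p|$. Logarithms are in base 2. Matrices are real, $\|A\|_p=(\sum_{i,j}|A_{ij}|^p)^{1/p}$, and $e_i$ is the $i$-th standard basis vector. We write $\mathbb 1[\cdot]$ for an indicator and $\mathbb F_q$ for the field with $q$ elements. Expectations over finite sets are uniform.

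**The objective.** We compare three ways of approximating a matrix.

**Definition 1.** Let $A$ have $n$ columns, and let $A_S$ consist of the columns indexed by $S$. Define
$$
\mathrm{opt}_k(A)=\min_{\operatorname{rank}B\le k}\|A-B\|_p,
$$
$$
\mathrm{col}_m(A)=\min_{|S|\le m}\ \min_{V}\|A-A_SV\|_p,
\qquad
\mathrm{lin}_m(A)=\inf_{\operatorname{rank}T\le m}\|A-AT\|_p .
$$
Let $N_p(k,K)$ be the least $m$ such that $\mathrm{col}_m(A)\le K\,\mathrm{opt}_k(A)$ for every matrix $A$.

Selecting columns is a special case of combining them, so $\mathrm{lin}_m(A)\le\mathrm{col}_m(A)$. If the rows of $A$ are examples, then $\mathrm{lin}_m(A)$ is the best training error of a linear autoencoder of width $m$. In comparison, $\mathrm{opt}_k(A)$ is the error of a $k$-dimensional linear decoder with an unrestricted encoder.

In the Euclidean case, oversampling quickly closes the gap.

**Proposition 1 ([10]).** For $p=2$ and $m\ge k$,
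$$
\mathrm{col}_m(A)^2\le\frac{m+1}{m+1-k}\,\mathrm{opt}_k(A)^2 .
$$

For the other exponents, a standard net argument gives a constant factor at a much higher price.

**Proposition 2.** For every $p$ and $k$, we have $N_p(k,3)\le5^k$.

## 3 Construction

We want a large family of columns that all lie near one low-dimensional subspace, although each is far from the span of the others. Such a family can be obtained from a suitable approximation of the identity matrix.

**Approximate identities.** The error is measured in a classical factorization norm.

**Definition 2.** For a matrix $E$, let
$$
\gamma_p(E)=\inf\Big\{\max_i\|b_i\|_{p^*}\,\max_j\|a_j\|_p\ :\ E_{ij}=\langle b_i,a_j\rangle\text{ for all }i,j\Big\},
$$
where the vectors may have any finite dimension.

We use the following elementary facts, which are verified in the appendix.

- **(F1)** The vectors may be functions on a finite set with positive weights, with the corresponding weighted norms and inner product.
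- **(F2)** $\gamma_p$ is absolutely homogeneous and subadditive.
- **(F3)** $\gamma_p(E^\top)=\gamma_{p^*}(E)$. Repeating or deleting rows or columns does not increase $\gamma_p$.
- **(F4)** For an $n\times n$ matrix, the infimum is attained in dimension at most $n^2+2n$.

Our goal is an $n\times n$ matrix $L$ of rank $k\ll n$ for which $\gamma_p(I-L)$ is small. This is impossible for $p=2$, since the nuclear norm of $I-L$ is at least $n-k$ and at most $n\gamma_2(I-L)$.

For $p\ne2$, the obvious candidate is the Gram matrix of $n$ nearly orthogonal unit vectors in $\mathbb R^k$. Taking one of the two factors to be the identity gives a bound of order
$$
n^{1/\max(p,p^*)}\sqrt{\log(n)/k}.
$$
This is useful only for $n<k^{\max(p,p^*)/2}$. To pass this polynomial threshold, we need an error matrix with more structure.

### 3.1 Compressing the identity with Taylor coefficients

Let $X$ be a finite vector space over $\mathbb F_2$. We identify a function $F:X\to\mathbb R$ with the symmetric matrix $(F(x+x'))_{x,x'\in X}$, and write $\gamma_p(F)$ and $\operatorname{rank}F$ accordingly. The function $\delta(x)=\mathbb 1[x=0]$ corresponds to the identity matrix.

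Composing $F$ with a linear map only repeats or deletes rows and columns, so it increases neither quantity. By symmetry, $\gamma_p(F)=\gamma_{p^*}(F)$. It is therefore enough to carry out the construction for $p>2$.

The first lemma bounds an average of subspace indicators when a linear sketch identifies which term can be nonzero.

**Lemma 1.** Let $p>2$, and let $\sigma:X\to Z$ be a linear map between finite $\mathbb F_2$-vector spaces. For each $y$ in a nonempty finite set $Y$, let $W_y\subseteq X$ be a subspace and $Z_y\subseteq Z$ a subset. If the sets $Z_y$ are pairwise disjoint, then
$$
F(x)=\mathbb E_{y\in Y}\ \mathbb 1[\sigma x\in Z_y]\,\mathbb 1[x\in W_y]
\qquad\text{satisfies}\qquad
\gamma_p(F)\le|Z|^{1/p}\,|Y|^{-1/2}.
$$

The bound does not depend on the size of $X$. When $|Z|$ is not much larger than $|Y|$, it is close to $|Y|^{-\theta}$. This is the source of the gain for $p\ne2$.

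Now let $q$ be a power of two, and let $X$ be the space of multilinear polynomials in $t_1,\dots,t_d$ over $\mathbb F_q$. At each $y\in\mathbb F_q^d$, a polynomial $f\in X$ has a unique expansion
$$
f(t)=\sum_{S\subseteq[d]}f_S(y)\prod_{i\in S}(t_i-y_i). \tag{1}
$$
For an integer $1\le v\le d$, define the linear map $J_yf=(f_S(y))_{|S|<v}$.

**Lemma 2.** For $p>2$,
$$
\gamma_p\big(\mathbb E_y\,\delta\circ J_y-\delta\big)\le2^d\,q^{1/2-\theta v}.
$$

*Proof sketch.* Suppose that $f\ne0$ and $J_yf=0$. A smallest set $S$ with $f_S(y)\ne0$ has at least $v$ elements. After fixing the variables outside $S$ to their values in $y$, the polynomial becomes a nonzero multiple of $\prod_{i\in S}(t_i-y_i)$. Its top $|S|+1$ coefficients then determine $(y_i)_{i\in S}$. We apply Lemma 1 with $|Z|=q^{|S|+1}$ and $|Y|=q^{|S|}$, and sum over $S$. ∎

With $v=d/16$, the map $J_y$ reduces $2^d$ coefficients to at most $2^{d/2}$. For a large enough constant $q$, the error is exponentially small in $d$, and there are only $2^{O(d)}$ choices of $y$. We can regard the output as a polynomial in $d/2$ variables and repeat.

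**Lemma 3.** Let $p\ne2$. There are a power of two $\beta\ge128$ and a constant $C\ge1$, depending only on $p$, with the following property. For every integer $r\ge1$ and every power of two $d\ge\beta$, there are a power of two $n$ and an $n\times n$ matrix $L$ such that
$$
\gamma_p(I-L)\le2^{-r},\qquad
\log\operatorname{rank}L\le C(d+r\log d),\qquad
\frac{r2^d}{d}\le\log n\le2\beta r2^d .
$$

Thus, at any fixed accuracy, the rank is polylogarithmic in $n$.

## 4 Theoretical analysis

The construction gives a lower bound for the whole range of budgets from $k$ to $k^{k^c}$.

**Theorem 1.** Let $1<p<\infty$ and $p\ne2$. There are $c\in(0,1)$ and $k_0$, depending only on $p$, such that the following holds. For every $k\ge k_0$ and $1\le\alpha\le k^c$, there is a matrix $A$ with at most $2^k$ rows and at most $2^k$ columns such that, for all $m\le k^\alpha$,
$$
\mathrm{col}_m(A)\ \ge\ \mathrm{lin}_m(A)\ \ge\ k^{\,c/\log\log(\alpha+3)}\ \mathrm{opt}_k(A)\ >\ 0 .
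$$

In terms of accuracy, a fixed polynomial budget $k^\alpha$ always leaves a polynomial approximation factor. Allowing the budget to depend polylogarithmically on the size of $A$ does not help, since that size is at most exponential in $k$.

In terms of size, the choice $\alpha=k^c$ shows that $2^{k^c}$ columns can lose a factor $k^{c/\log\log k}$, which tends to infinity. Combining this with Propositions 1 and 2 answers the question from the introduction.

**Corollary 1.** Fix $K\ge3$. Then $N_2(k,K)\le2k$. For every other $p\in(1,\infty)$ and all sufficiently large $k$,
$$
2^{k^c}\le N_p(k,K)\le5^k,
$$
where $c>0$ depends on $p$ but not on $K$.

The bound on $\mathrm{lin}_m$ also has a meaning for representation learning. Under the squared loss, an optimal encoder for a linear decoder is itself linear. Under any other $\ell_p$ loss with $1<p<\infty$, requiring a linear encoder can force the width up from $k$ to $2^{k^c}$, even when a constant-factor loss is acceptable.

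*Proof sketch of Theorem 1.* We combine Lemma 3 with the following reduction.

**Lemma 4.** Let $n$ be a power of two, $0<\eta\le1/2$ and $s=\max(2,p^*)$. Suppose that an $n\times n$ matrix $L$ has rank at most $k$ and $\gamma_p(I-L)\le\eta$. Then there is a matrix $A$ with $n$ linearly independent columns and at most $n^2+4n$ rows such that:

1. all columns are within $\ell_p$ distance $2$ of one subspace of dimension at most $k$, so $\mathrm{opt}_k(A)\le2n^{1/p}$;
2. every column is at $\ell_p$ distance at least $1/(2\eta)$ from the span of the others;
3. $\mathrm{lin}_m(A)\ge n^{1/p}/(6\eta)$ whenever $m\le\eta^sn$.

The matrix $A$ stacks three blocks: $L/\eta$, one factor of $I-L$, and a block that controls Euclidean norms. If $A(I-T)$ is small, the first two blocks force $\operatorname{Tr}(I-T)$ to be much smaller than $n$. The third block and the rank constraint do the same for $\operatorname{Tr}T$. This is impossible, because the two traces sum to $n$. The theorem follows by taking $d$ of order $\log(\alpha+3)$ and $r$ of order $\log k/\log d$. ∎

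The closest earlier results come from two lines of work.

The first is *column subset selection*. With exactly $k$ columns, Chierichetti et al. [3] obtain a factor $k+1$, which Dan et al. [4] improve to $(k+1)^{\max(1/p,1/p^*)}$. With logarithmic oversampling, the factor drops to $k^\theta$ up to logarithms. This is due to Mahankali and Woodruff [12] for $p<2$ and to Woodruff and Yasuda [17] for $p>2$. The nearly matching lower bound of [12] for $1<p<2$ concerns $k\,\mathrm{polylog}(k)$ columns. The lower bounds for arbitrary polynomial budgets concern $p=1$ [16] and $p=\infty$ [17]. Theorem 1 covers every exponent in between except $2$, and budgets far beyond polynomial.

A related objective sums the $p$-th powers of the *Euclidean* distances from the columns to a subspace. For that objective, polynomially many columns do suffice [15, 18]. The obstruction in Theorem 1 therefore comes from the norm used within each column. The theorem does not restrict algorithms whose output can leave the column span of $A$, such as those of [1].

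The second line of work is the *uniform approximation property* of Banach spaces [14]. It asks for the least rank of an operator of bounded norm that fixes a given $k$-dimensional subspace. Figiel, Johnson and Schechtman [9] proved exponential lower bounds at the endpoints. For $1<p<\infty$ with $p\ne2$, Bourgain [2] proved that no polynomial in $k$ suffices. His theorem concerns operator norms rather than the error on a fixed matrix, but it is the closest precursor of ours. We strengthen it below.

Several ingredients of our proof have classical origins. Comparing normalized traces through a chain of small errors goes back to Enflo [7] and Davie [5]. The random signs in Lemma 1 play the same role as in Meyer's lemma in Fefferman's work on the ball multiplier [8]. The map $J_y$ produces a symbol of a multiplicity code [11], and Lemma 2 can be read as a factorization-norm analogue of the Schwartz–Zippel lemma with multiplicities [6]. Our proofs do not invoke any of these results.

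### 4.1 Further results: beyond entrywise error

An operator that fixes the row space of an optimal rank-$k$ approximation defines a linear autoencoder. Its error is controlled by its operator norm. Theorem 1 therefore gives the following strengthening of Bourgain's bound.

**Corollary 2.** Let $p\ne2$, and let $k$ be sufficiently large. There is a subspace $V\subset L_p[0,1]$ of dimension at most $k$ such that every bounded operator $U$ on $L_p[0,1]$ that fixes $V$ pointwise and has rank at most $2^{k^c}$ satisfies
$$
\|U\|\ge k^{c/\log\log k}-1 .
$$

One can also measure the largest distance from a point to the span of the selected landmarks, as in reduced basis methods. In Hilbert spaces, oversampling makes this comparable to the largest distance from the best $k$-dimensional subspace [13]. In $\ell_p$, the comparison can fail even if only one point is left out.

**Corollary 3.** Let $p\ne2$, and let $k$ be sufficiently large. There is a finite set of at least $2^{k^c}$ points in $\ell_p$, all within distance $1$ of a subspace of dimension at most $k$, such that each point is at distance at least $k^{c/\log\log k}$ from the span of all the others.

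## 5 Open questions and conclusions

For $1<p<\infty$, constant-factor column selection is possible with polynomially many columns if and only if $p=2$. The same holds for the width of a linear autoencoder. Two quantitative gaps remain.

First, Corollary 1 determines $\log\log N_p(k,K)$ only up to a factor depending on $p$. We have not optimized $c$, and we do not know whether $N_p(k,K)\ge2^{\Omega(k)}$.

Second, we do not determine the best approximation factor for a given budget. With $k^\alpha$ columns, the exponent in our lower bound is $c/\log\log(\alpha+3)$, whereas the known upper bound has exponent $\theta$. The double logarithm is the number of compression steps in Lemma 3. It is open whether a fixed power of $k$ is unavoidable even with $2^{k^c}$ columns.

## A Proofs

**Proof of (F1)–(F4).** For (F1), a coordinate of weight $w$ can be made unweighted by multiplying that coordinate of each $a_j$ by $w^{1/p}$, and that of each $b_i$ by $w^{1/p^*}$.

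Homogeneity and (F3) follow from the definition. For subadditivity, take factorizations of two nonzero matrices, with values $g_1$ and $g_2$. Rescale the $l$-th so that
$$
\max_j\|a_j\|_p^p=\max_i\|b_i\|_{p^*}^{p^*}=g_l.
$$
Concatenating the vectors factors the sum, with value at most $(g_1+g_2)^{1/p}(g_1+g_2)^{1/p^*}=g_1+g_2$.

For (F4), collect the numbers $\langle b_i,a_j\rangle$, $\|a_j\|_p^p$ and $\|b_i\|_{p^*}^{p^*}$ into a vector of $\mathbb R^{n^2+2n}$. This vector is a sum of one contribution per coordinate. By the conic Carathéodory theorem, it is a nonnegative combination of at most $n^2+2n$ of these contributions. We absorb the coefficients using (F1). With the dimension bounded, compactness shows that the infimum is attained. ∎

**Proof of Lemma 1.** Assign an independent uniform sign to each pair consisting of an element $y\in Y$ and a coset of $W_y$. Let $\Omega$ be the resulting finite probability space, and let $\xi_y(x)$ be the sign assigned to $(y,x+W_y)$. Then
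$$
\mathbb E_\Omega\,\xi_y(x)\xi_{y'}(x')=\mathbb 1[y=y']\,\mathbb 1[x+x'\in W_y]. \tag{2}
$$
Equip $Z\times\Omega$ with the product of counting measure and the probability measure. On this space define
$$
a_x(z,\cdot)=\sum_{y\in Y}\mathbb 1[\sigma x+z\in Z_y]\,\xi_y(x),
\qquad
b_{x'}(z,\cdot)=\mathbb 1[z=\sigma x']\,\frac1{|Y|}\sum_{y\in Y}\xi_y(x').
$$
By (2) and the linearity of $\sigma$,
$$
\langle b_{x'},a_x\rangle=\frac1{|Y|}\sum_{y\in Y}\mathbb 1[\sigma(x+x')\in Z_y]\,\mathbb 1[x+x'\in W_y]=F(x+x').
$$
The sets $Z_y$ are disjoint, so $|a_x|\le1$ everywhere. Hence $\|a_x\|_p\le|Z|^{1/p}$.

The function $b_{x'}$ is supported on a single value of $z$. Since $p^*<2$,
$$
\|b_{x'}\|_{p^*}\le\Big(\mathbb E_\Omega\Big|\frac1{|Y|}\sum_{y\in Y}\xi_y(x')\Big|^2\Big)^{1/2}=|Y|^{-1/2}.
$$
The claim follows from (F1). ∎

**Proof of Lemma 2.** Fix a total order $\prec$ on the subsets of $[d]$ in which smaller sets come first. Define the subspaces
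$$
W_{S,y}=\{f\in X:\ f_{S'}(y)=0\text{ for all }S'\prec S\}.
$$
If $f\neq0$, there is a unique first set $S$ with $f_S(y)\ne0$, and $J_yf=0$ exactly when this set has at least $v$ elements. Therefore
$$
\delta(J_yf)-\delta(f)=\sum_{|S|\ge v}\mathbb 1[f_S(y)\ne0]\,\mathbb 1[f\in W_{S,y}]. \tag{3}
$$
Identity (3) also holds for $f=0$, where both sides vanish.

Fix $S$ with $|S|\ge v$. Write $y=(u,w)$ with $u\in\mathbb F_q^S$ and $w\in\mathbb F_q^{[d]\setminus S}$, and fix $w$. Given $f$, substitute $t_i=w_i$ for all $i\notin S$. Let
$$
\sigma f\in Z:=\mathbb F_q\times\mathbb F_q^S
$$
list the following coefficients of the resulting polynomial: first that of $\prod_{j\in S}t_j$, and then, for each $i\in S$, that of $\prod_{j\in S\setminus\{i\}}t_j$. The map $\sigma$ is linear and does not depend on $u$.

Suppose that $f\in W_{S,(u,w)}$. In (1), the substitution removes every term indexed by a set not contained in $S$. The terms indexed by proper subsets of $S$ also vanish, because these sets precede $S$. The restricted polynomial is therefore $f_S(y)\prod_{i\in S}(t_i-u_i)$, and so
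$$
\sigma f=\big(f_S(y),\,-f_S(y)\,u\big).
$$
Define
$$
Z_u=\{(\lambda,-\lambda u):\lambda\in\mathbb F_q\setminus\{0\}\}.
$$
These sets are pairwise disjoint. The formula for $\sigma f$ shows that, for every $f\in X$,
$$
\mathbb 1[f_S(u,w)\ne0]\,\mathbb 1[f\in W_{S,(u,w)}]=\mathbb 1[\sigma f\in Z_u]\,\mathbb 1[f\in W_{S,(u,w)}].
$$
By Lemma 1 with $Y=\mathbb F_q^S$, the average of this function over $u$ has $\gamma_p$ norm at most
$$
q^{(|S|+1)/p-|S|/2}=q^{1/p-\theta|S|}\le q^{1/2-\theta v}.
$$
By (F2), averaging over $w$ preserves this bound. Summing over the at most $2^d$ sets in (3) proves the lemma. ∎

**Proof of Lemma 3.** The matrices constructed below are symmetric, and $p$ and $p^*$ have the same $\theta$. By (F3) we may assume $p>2$.

Let $\beta$ be the least power of two with $\beta\ge64/\theta$. For each power of two $d\ge\beta$, set
$$
h_d=\beta\big(1+\lceil r/d\rceil\big).
$$
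The sequence $h_d$ is nonincreasing in $d$, and
$$
\beta(d+r)\le d\,h_d\le\beta(2d+r),\qquad h_d\le2\beta r. \tag{4}
$$
Let $X_d$ be the space of multilinear polynomials in $d$ variables over the field with $2^{h_d}$ elements. Its dimension over $\mathbb F_2$ is $2^dh_d$. By (4), $n=|X_d|$ satisfies the stated bounds.

*The recursion.* For $d\ge2\beta$, consider the maps $J_y$ on $X_d$ with $v=d/16$. The number of sets with fewer than $v$ elements is at most
$$
(ed/v)^v=(16e)^{d/16}\le2^{d/2}.
$$
The target space of $J_y$ thus has $\mathbb F_2$-dimension at most $2^{d/2}h_d\le2^{d/2}h_{d/2}$. Fix an injective $\mathbb F_2$-linear map $\iota_d$ from this space into $X_{d/2}$. Define $F_d:X_d\to\mathbb R$ by
$$
F_\beta=\delta,\qquad F_d=\mathbb E_y\,F_{d/2}\circ\iota_d\circ J_y\quad(d\ge2\beta).
$$
We take $L$ to be the matrix of $F_d$.

*The error.* Since $\iota_d$ is injective,
$$
F_d-\delta=\mathbb E_y\,(F_{d/2}-\delta)\circ\iota_d\circ J_y+\big(\mathbb E_y\,\delta\circ J_y-\delta\big).
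$$
By (F2) and (F3), the first term has norm at most $\gamma_p(F_{d/2}-\delta)$. By Lemma 2, the logarithm of the norm of the second term is at most
$$
d+\frac{h_d}{2}-\frac{\theta d\,h_d}{16}
\ \le\ d-\frac{\theta d\,h_d}{32}
\ \le\ d-2(d+r)\ \le\ -d-r .
$$
The first inequality uses $\theta d\ge16$, and the second uses (4) and $\theta\beta\ge64$. Summing over the levels gives
$$
\gamma_p(F_d-\delta)\le2^{-r}\sum_{j\ge1}2^{-2^j\beta}\le2^{-r}.
$$

*The rank.* At level $d$ there are $2^{dh_d}$ points $y$, so $\operatorname{rank}F_d\le2^{dh_d}\operatorname{rank}F_{d/2}$. At the bottom level, $\log\operatorname{rank}F_\beta=2^\beta h_\beta$. Using (4),
$$
\log\operatorname{rank}F_d
\le2^{\beta+1}\beta r+\sum_{d'\in\{2\beta,4\beta,\dots,d\}}\beta(2d'+r)
\le2^{\beta+1}\beta r+4\beta d+\beta r\log d .
$$
This is at most $C(d+r\log d)$ for a constant $C$ depending only on $\beta$. ∎

**Proof of Lemma 4.** By (F4), we can write $(I-L)_{ij}=\langle b_i,a_j\rangle$ in dimension at most $n^2+2n$, with $\|a_j\|_p\le1$ and $\|b_i\|_{p^*}\le\eta$. Let $R$ be the matrix with columns $a_j$.

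If $p\le2$, let $G=I$. If $p>2$, let $G=n^{-1/p}H$, where $H$ is an $n\times n$ Hadamard matrix with entries $\pm1$. In both cases the columns of $G$ have unit $\ell_p$ norm, and
$$
\|Gu\|_p\ge\|u\|_2\qquad\text{for all }u\in\mathbb R^n. \tag{5}
$$
For $p>2$, this follows from $n^{-1/p}\|Hu\|_p\ge n^{-1/2}\|Hu\|_2=\|u\|_2$. Set
$$
A=\begin{pmatrix}L/\eta\\ R\\ G\end{pmatrix}.
$$
This matrix has at most $n^2+4n$ rows, and its columns are independent by (5).

*Part 1.* Replacing $R$ and $G$ by zero leaves a matrix of rank at most $k$. It moves each column by at most $2^{1/p}\le2$.

*Part 2.* Let $\varphi_i=(\eta e_i,b_i,0)$. Then $\|\varphi_i\|_{p^*}\le2\eta$ and
$$
\varphi_i^\top A=e_i^\top L+e_i^\top(I-L)=e_i^\top .
$$
Hölder's inequality gives
$$
|u_i|\le2\eta\,\|Au\|_p\qquad\text{for all }u\in\mathbb R^n. \tag{6}
$$
Applying (6) to the vectors with $u_i=1$ proves the claim.

*Part 3.* Let $T$ have rank at most $m\le\eta^sn$. Put $Q=I-T$ and $\rho=n^{-1/p}\|AQ\|_p$. By (6) and the power mean inequality,
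$$
\frac1n\operatorname{Tr}Q\le\frac{2\eta}{n}\sum_i\|AQe_i\|_p\le2\eta\rho. \tag{7}
$$
By (5), $\|Te_i\|_2\le1+\|Qe_i\|_2\le1+\|AQe_i\|_p$. The conjugate exponent of $s$ is $s^*=\min(2,p)\le p$. Hence
$$
\Big(\frac1n\sum_i\|Te_i\|_2^{s^*}\Big)^{1/s^*}\le1+\rho .
$$
Let $\Pi$ be the orthogonal projection onto the column space of $T$. Since $s\ge2$ and $\|\Pi e_i\|_2\le1$, we have
$$
\sum_i\|\Pi e_i\|_2^s\le\sum_i\|\Pi e_i\|_2^2=\operatorname{Tr}\Pi\le m.
$$Using $T=\Pi T$ and Hölder's inequality,
$$
\frac1n\operatorname{Tr}T=\frac1n\sum_i\langle\Pi e_i,Te_i\rangle\le\Big(\frac mn\Big)^{1/s}(1+\rho)\le\eta(1+\rho). \tag{8}
$$
Adding (7) and (8) gives $1\le\eta+3\eta\rho$. As $\eta\le1/2$, it follows that $\rho\ge1/(6\eta)$. ∎

**Proof of Theorem 1.** Take $\beta$ and $C$ from Lemma 3, and let $s=\max(2,p^*)$. Fix a power of two $d_0\ge\beta$ such that
$$
2^d/d\ge4Cd\,2^{d/2}+s\qquad\text{for all }d\ge d_0. \tag{9}
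$$
Set $c=1/(8C\log d_0)$, and note that $c\le1/(16C)$. Below, the threshold for "large $k$" depends only on $p$.

Let $d$ be the least power of two with $d\ge\max\{d_0,2\log(\alpha+3)\}$. Then
$$
\alpha\le2^{d/2},\qquad d\le\max\{d_0,4\log(\alpha+3)\}. \tag{10}
$$
Since $\alpha\le k^c$, we have $4\log(\alpha+3)\le\log k/(4C)+8$. Thus $d\le\log k/(2C)$ for large $k$. Define
$$
r=\Big\lfloor\frac{\log k}{2C\log d}\Big\rfloor,\qquad\eta=2^{-r}.
$$
Because $\log d\le\log\log k$, for large $k$ we have $r\ge8$ and
$$
r\ge\frac{\log k}{4C\log d}. \tag{11}
$$

Let $L$ and $n$ be given by Lemma 3 for these values of $d$ and $r$. Then
$$
\log\operatorname{rank}L\le Cd+Cr\log d\le\log k,
$$
so $L$ has rank at most $k$. By (9), (10) and (11),
$$
\log(\eta^sn)\ge r\big(2^d/d-s\big)\ge4Crd\,2^{d/2}\ge\alpha\log k. \tag{12}
$$

Let $A$ be the matrix from Lemma 4. It has rank $n$, and $n>k$ by (12), so $\mathrm{opt}_k(A)>0$. By (12), parts 1 and 3 of that lemma apply to every $m\le k^\alpha$. They give
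$$
\frac{\mathrm{lin}_m(A)}{\mathrm{opt}_k(A)}\ge\frac{2^r}{12}\ge2^{r/2}\ge k^{1/(8C\log d)}.
$$
Since $\log\log(\alpha+3)\ge1$ and $\log d_0\ge3$, inequality (10) implies $\log d\le(\log d_0)\log\log(\alpha+3)$. Consequently,
$$
\frac{2^r}{12}\ge k^{c/\log\log(\alpha+3)}. \tag{13}
$$

Finally, $\log n\le2\beta r2^d\le2\beta\sqrt k\log k$. Hence $n^2+4n\le2^k$ for large $k$, which bounds both dimensions of $A$. ∎

**Proof of Corollaries 1–3.** Take $\alpha=k^c$ in the proof of Theorem 1. For large $k$ we have $k^\alpha\ge2^{k^c}$ and $\alpha+3\le k$. The factor in (13) is therefore at least
$$
D_k:=k^{c/\log\log k}.
$$
Since $D_k\to\infty$, the lower bound in Corollary 1 follows. Its upper bounds are Propositions 1 and 2.

For Corollary 2, let $B$ attain $\mathrm{opt}_k(A)$, and let $V\subset\ell_p^n$ be the row space of $B$. Identify $\ell_p^n$ isometrically with the step functions on $n$ equal intervals of $[0,1]$. Averaging over these intervals is a projection of norm one onto this subspace.

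Restricting $U$ to the step functions and then applying this projection gives a map $u\mapsto uT$ on row vectors. It fixes $V$, has rank at most $2^{k^c}$, and has operator norm at most $\|U\|$. In particular $BT=B$. Applying the operator norm bound to each row,
$$
D_k\,\mathrm{opt}_k(A)\le\|A-AT\|_p=\|(A-B)(I-T)\|_p\le(1+\|U\|)\,\mathrm{opt}_k(A).
$$
Dividing by $\mathrm{opt}_k(A)>0$ proves the claim.

For Corollary 3, take the columns of $A/2$. By (12) there are at least $2^{k^c}$ of them. By parts 1 and 2 of Lemma 4, they lie within distance $1$ of a subspace of dimension at most $k$, and each is at distance at least $2^r/4\ge D_k$ from the span of the others. ∎

**Proof of Proposition 2.** Write the $i$-th column of $A$ as $A_i=f_i+z_i$, where $f_i$ is the $i$-th column of an optimal rank-$k$ approximation. If every $f_i$ is zero, there is nothing to prove.

Otherwise fix $\tau>0$, and put $w_i=\|z_i\|_p+\tau$ and $g_i=f_i/w_i$. Let $\mathcal B$ be the convex hull of the points $\pm g_i$. It is the unit ball of a norm on a space of dimension at most $k$.

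In this norm, choose a maximal subfamily $(g_j)_{j\in S}$ whose pairwise distances exceed $1/2$. The balls of radius $1/4$ around these points are disjoint and lie in $\frac54\mathcal B$. Comparing volumes gives $|S|\le5^k$.

Let $\mathcal B_S$ be the convex hull of the points $\pm g_j$ with $j\in S$. Maximality and convexity give $\mathcal B\subseteq\mathcal B_S+\frac12\mathcal B$. Iterating, and using that $\mathcal B_S$ is closed, gives $\mathcal B\subseteq2\mathcal B_S$.

Thus each $g_i$ can be written as $\sum_{j\in S}\lambda_{ij}g_j$ with $\sum_j|\lambda_{ij}|\le2$. It follows that
$$
\Big\|A_i-\sum_{j\in S}\lambda_{ij}\frac{w_i}{w_j}A_j\Big\|_p
=\Big\|z_i-\sum_{j\in S}\lambda_{ij}\frac{w_i}{w_j}z_j\Big\|_p\le3w_i .
$$
Summing the $p$-th powers over the $n$ columns gives
$$
\mathrm{col}_{5^k}(A)\le3\,\mathrm{opt}_k(A)+3\tau n^{1/p}.
$$
Letting $\tau\to0$ completes the proof. ∎
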